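\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Recursive Block Reduction and the Price of Exactness for Optimal Classification Trees with Numerical Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N$ observations and a fixed number $p$ of numerical features, dynamic programming finds an optimal classification tree in time $O(N^{2p+1})$. We ask how much of this exponent can be removed if the returned tree must match the training accuracy of the best tree with $L$ leaves but may have $\kappa L$ leaves. We introduce a recursive candidate split reduction that runs in time $O(N^t)$ with $\kappa=t^{O(p/t)}$ for $2\le t\le p$, and in time $O(N^{1+\varepsilon})$ with $\kappa=O(1/\varepsilon)^{2p}$, for trees of any depth. Assuming the Gap Exponential Time Hypothesis, we prove that every $O(N^t)$-time algorithm with $1\le t\le cp$ needs $\kappa>(t/2)2^{cp/t}$, where $c>0$ is a constant. Under this hypothesis, a fixed exponent $t\ge2$ therefore costs a factor $2^{\Theta(p)}$ in size, and dividing the exponent by a large constant costs $p^{\Theta(1)}$. We also study exact optimization with misclassifications allowed. Assuming the Strong Exponential Time Hypothesis, it is impossible in time $O(N^{2p-2-\varepsilon})$ for every $p\ge2$, even from an incumbent within one error of the optimum. Parameterized by $p$, it is XALP-complete.
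\end{abstract}

\section{Introduction}

A classification tree predicts the class of an observation by passing it through a sequence of threshold tests. Two numbers describe how well it serves a training set: the number of observations it misclassifies and the number of leaves a reader must inspect. The optimal classification tree (OCT) problem asks for the best compromise between them.

Numerical features make this problem expensive because every observed value is a possible threshold. With $N$ observations and $p$ features, dynamic programming (DP) has one state for each of about $N^{2p}$ axis-parallel boxes. \citet{hu2026} attack this cost in two ways. They reduce the candidate split values by recursively generating subsets of the observations and reordering each subset by every feature. They also price subtrees against an incumbent, so that unpromising states are never stored. They note that their reduction can exclude optimal trees, and their certificates hold only over the retained values. This leaves two questions. Can a candidate reduction be both drastic and safe? How much can an incumbent save when exactness is required?

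In this paper, we call a method safe if it loses no training accuracy, and we measure its cost by its \emph{inflation}, the factor by which it may enlarge the tree. Let $\kappa^*(p,t)$ be the infimum of the inflations achievable in time $O(N^t)$ on datasets with $p$ features. Our main result is that, for constants $c,C>0$,
\begin{equation}
\frac t2\,2^{cp/t}\ \le\ \kappa^*(p,t)\ \le\ t^{Cp/t},\qquad 2\le t\le cp.
\label{eq:main}
\end{equation}
The upper bound is unconditional. The lower bound applies to all algorithms and assumes the Gap Exponential Time Hypothesis (Gap-ETH). The two sides are polynomially related when $t$ is constant and when $t$ is proportional to $p$. In between, their logarithms differ by a factor $O(\log t)$.

The upper bound comes from a recursive reduction that keeps its candidate values local to each generated subset. A threshold that was not retained is replaced by the two retained values around it. The few observations between these values form a new subset with finer candidates of its own. Two levels of this recursion lower the exponent from $2p+1$ to $p+1$ at inflation $2p+1$ for the penalized objective. More levels give almost-linear time.

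We then turn to exact optimization. Under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be lowered below $2p-2$, even if the incumbent is within one error of the optimum. The problem is also complete for the parameterized class XALP, which gives conditional evidence that fast exact methods need large tables.

All results concern training accuracy and worst-case complexity. Our lower bounds use datasets on which the competing trees make errors, and they do not cover the search for a smallest error-free tree. The constants in our running times grow quickly with $p$, and we report no experiments.

\subsection{Literature Review}

Exact OCT methods include mixed-integer formulations \citep{bertsimas2017,aghaei2025}, DP over binary features \citep{demirovic2022}, and branch-and-bound over numerical thresholds \citep{mazumder2022,brita2025}. \citet{fayyad1992} show that class boundaries suffice for a single entropy-minimizing split. \citet{hu2026} apply class boundaries recursively, and we take from them the idea of recomputing candidates for all features inside generated subsets.

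A second line of work confines splits to a grid. Dyadic trees can be optimized quickly in fixed dimension \citep{donoho1997,blanchard2007}, but the general bound for simulating an arbitrary tree loses polylogarithmic factors in size \citep[see][]{chatterjee2021}. The closest algorithmic predecessor is \citet{muthukrishnan1999}. For hierarchical partitions of two-dimensional arrays, they restrict DP to nested coarse grids and obtain a constant-factor approximation in time almost linear in the array size. Similar grids appear in range searching \citep{bentley1980}. With one fixed $h$-level grid per feature, this idea cuts a leaf into as many as $(2h-1)^p$ pieces. It thus already points to a constant inflation for fixed $p$, namely $3^p$ for halving the exponent and $p^{O(p)}$ for a fixed exponent. We share the $h$ levels among all features and obtain $2p+1$ and $2^{O(p)}$. Binomial counts like ours are familiar from multidimensional divide and conquer \citep{monier1980}. Here the pieces of all leaves must also fit into a single tree that a small DP can find.

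The closest complexity result is due to \citet{kobourov2023}. They give an $O(pN^{2p+1})$ DP for the smallest error-free tree, prove W[1]-hardness in $p$, and exclude time $f(p)N^{o(p/\log p)}$ under the Exponential Time Hypothesis. For the problem with misclassifications, we locate the exponent within an additive constant under SETH. Our lower bounds use signed points whose weights telescope over a box, a device related to hardness proofs for discrepancy \citep{giannopoulos2012} and maximum-weight rectangles \citep{backurs2016}. We are not aware of an earlier lower bound on inflation as a function of the number of numerical features.

\subsection{Paper Organization}

Section~\ref{sec:blocks} defines the reduction, and Section~\ref{sec:dp} optimizes over it. Section~\ref{sec:lower} gives the lower bound in~\eqref{eq:main}. Section~\ref{sec:exact} treats exact root pricing, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendix.

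\section{Recursive Block Reduction}
\label{sec:blocks}

\subsection{Notation}

The observations are indexed by $I=\{1,\ldots,N\}$, where $N\ge2$. Observation $i$ has feature values $x_{i1},\ldots,x_{ip}$ and a class label. A split $(j,\theta)$ sends it left if $x_{ij}\le\theta$ and right otherwise. A tree $\tau$ has $L(\tau)$ leaves and misclassifies $E(\tau)$ observations. Up to scaling and an additive constant, the objective of \citet{hu2026} is $E(\tau)+\lambda L(\tau)$ with $\lambda=\beta/\alpha$. We impose no depth limit unless one is stated.

An algorithm has \emph{inflation} $\kappa$ in one of two forms.
\begin{itemize}
\item \emph{Budget form.} Given an integer $L\ge1$, it returns a tree with at most $\kappa L$ leaves and no more errors than any tree with at most $L$ leaves.
\item \emph{Penalized form.} Given a rational $\lambda\ge0$, it returns a tree $\tau$ with $E(\tau)+\lambda L(\tau)\le E(\tau^*)+\kappa\lambda L(\tau^*)$ for every tree $\tau^*$.
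\end{itemize}
In both forms, $\kappa=1$ is exact optimization, and~\eqref{eq:main} holds for both. Running times count arithmetic operations, comparisons, and memory accesses.

A \emph{condition} is an inequality $x_j\le\theta$ or $x_j>\theta$. Its \emph{type} consists of its feature and direction. The \emph{rule length} of a tree is the largest number of distinct types on a root-to-leaf path. A tree of depth $D$ has rule length at most $\min\{D,2p\}$.

\subsection{From Class Boundaries to Blocks}

Two consecutive observed values of a feature form a \emph{class boundary} if some observation with the first value and some observation with the second have different labels. The reduction of \citet{hu2026} retains the first value of every such pair. A simple argument shows that it is safe at inflation two.

\begin{proposition}[Class-Boundary Trees]
\label{prop:boundary}
For every tree $\tau^*$, there is a tree $\tau$ that splits only at class boundaries of $I$ and satisfies $E(\tau)\le E(\tau^*)$ and $L(\tau)\le2L(\tau^*)-1$.
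\end{proposition}

The proof encloses a missing threshold between two retained ones and makes the single-class part between them a leaf. On noisy data, however, nearly all values may be boundaries. We keep the three-way split but require the middle part to be small instead of single-class.

Fix an integer $h\ge1$ and let $b=\lceil N^{1/h}\rceil$. For a nonempty $\Omega\subseteq I$ and a feature $j$, scan the distinct feature-$j$ values of $\Omega$ in increasing order. Add the next value to the current \emph{block} if the block then covers at most $|\Omega|/b$ observations of $\Omega$. Otherwise, start a new block with that value. Any two consecutive blocks cover more than $|\Omega|/b$ observations, so there are at most $2b-1$ blocks.

A block is \emph{compound} if it contains at least two values, in which case it covers at most $|\Omega|/b$ observations. The \emph{children} of $\Omega$ are the observation sets of its compound blocks, over all features. Starting from $I$ at level $0$, this defines a rooted hierarchy of subsets. Equal subsets reached by different routes are kept distinct. A subset at level $m$ has between $2$ and $N/b^m$ observations, so no level exceeds $h-1$.

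The candidate set $\mathcal R_j(\Omega)$ consists of the largest value of each feature-$j$ block of $\Omega$ and of its ancestors. It has at most $2bh$ elements.

\subsection{States and Moves}

Fix an integer $k\ge1$. A \emph{state} is a pair $(\Omega,B)$, where $\Omega$ belongs to the hierarchy and $B$ is a set of at most $k$ conditions of distinct types with thresholds from the sets $\mathcal R_j(\Omega)$. Its \emph{region} is the set of observations in $\Omega$ that satisfy $B$. We write $B\wedge C$ for the result of adding condition $C$ and keeping only the stronger condition of its type.

Consider a feature-$j$ block of $\Omega$ with largest value $u$. Let $u^-$ be the largest value of the preceding block, or $-\infty$ if there is none. The \emph{binary move} on this block has the successors
\[
(\Omega,\,B\wedge[x_j\le u]),\qquad(\Omega,\,B\wedge[x_j>u]).
\]
If the block is compound with observation set $\Omega'$, the \emph{ternary move} has the successors
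\[
(\Omega,\,B\wedge[x_j\le u^-]),\qquad(\Omega',\,B),\qquad(\Omega,\,B\wedge[x_j>u]).
\]
Successors with empty regions are dropped. A move is \emph{admissible} if every remaining successor has at most $k$ conditions and every remaining successor with first component $\Omega$ has a strictly smaller region.

The child $\Omega'$ and its blocks do not depend on $B$. This is what keeps the state space small: all states that enter the same block share one refinement of it.

A \emph{derivation} starts from $(I,\emptyset)$ and, at each state, either stops or applies an admissible move and continues at all successors. The successor regions partition the current region, and at most two splits separate them. A derivation therefore defines a classification tree whose leaves hold the terminal regions. Each leaf receives a majority label.

\begin{theorem}[Refinement by Reduced Trees]
\label{thm:refine}
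Let $\tau^*$ have rule length at most $k$, and let
\[
\kappa_{k,h}=\binom{k+h-1}{k}.
\]
There is a derivation in which every terminal region lies in one leaf of $\tau^*$ and every leaf of $\tau^*$ contains at most $\kappa_{k,h}$ terminal regions. Its tree $\tau$ satisfies $E(\tau)\le E(\tau^*)$ and $L(\tau)\le\kappa_{k,h}L(\tau^*)$. If $\tau^*$ has depth $D$, every path of the derivation has at most $D+h-1$ moves.
\end{theorem}

Since $k=2p$ covers all trees, the inflation is independent of depth. The reason is that a piece of a leaf can be duplicated only near one of the faces of the leaf's box. One copy then descends a level, and the other is clear of that face for good.

\section{Dynamic Programming over the Reduced States}
\label{sec:dp}

Let $e(s)$ be the number of errors of a majority label on the nonempty region of state $s$. The best penalized value of a derivation from $s$ satisfies
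\begin{equation}
V(s)=\min\Bigl\{e(s)+\lambda,\ \min_{\text{admissible moves}}\ \sum_{\text{successors }s'}V(s')\Bigr\}.
\label{eq:bellman}
\end{equation}
For the budget form, we also index the table by a rounded number of leaves.

\begin{theorem}[Running Time and Inflation]
\label{thm:algorithm}
Let $k,h\ge1$, and compare against all trees of rule length at most $k$, with any number of classes.
\begin{enumerate}
\item[(a)] Inflation $\kappa_{k,h}$ is achievable in the penalized form in time $(2ph)^{O(k+h)}N^{1+k/h}$.
\item[(b)] Inflation $2\kappa_{k,h}$ is achievable in the budget form in time $(2ph)^{O(k+h)}N^{1+(k+3)/h}\log^3N$.
\end{enumerate}
If the competing trees also have depth at most $D$, the returned tree can be required to have depth at most $2(D+h-1)$, at the cost of a factor $D+h$ in time.
\end{theorem}

With $k=2p$ and $h=1$, part~(a) is the exact $O(N^{2p+1})$ DP. With $h=2$, it gives time $O(N^{p+1})$ at inflation $2p+1$. For shallow trees on many features, one takes $k=D$ instead.

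\begin{corollary}[Trade-off for Trees of Any Depth]
\label{cor:tradeoff}
Fix $p$. In both forms, inflation $2(11/\varepsilon)^{2p}$ is achievable in time $O(N^{1+\varepsilon})$ for every fixed $0<\varepsilon\le1$, and inflation $t^{O(p/t)}$ is achievable in time $O(N^t)$ for every $2\le t\le p$.
\end{corollary}

The recursion also yields a bound that is valid over all thresholds. Solve~\eqref{eq:bellman} with $k=2p$ and penalty $\lambda/\kappa_{k,h}$. By Theorem~\ref{thm:refine}, the value $V(I,\emptyset)$ is at most $\min_\tau\{E(\tau)+\lambda L(\tau)\}$. Under the original penalty, the returned tree has objective at most $\kappa_{k,h}V(I,\emptyset)$.

\section{A Lower Bound on Inflation}
\label{sec:lower}

We use Gap-ETH \citep{dinur2016,manurangsi2017} in its standard bounded-occurrence form. It asserts that there are constants $\gamma,\delta\in(0,1)$ and an integer $\Delta$ for which no $O(2^{\gamma n})$-time algorithm solves the following problem. The input is a 3-CNF formula on $n$ variables, each occurring in at least one and at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $1-\delta$ of the clauses.

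\begin{theorem}[Necessary Inflation]
\label{thm:gap}
Assume Gap-ETH. There is a constant $c>0$ such that, for every $p$ and every $t$ with $1\le t\le cp$, no algorithm running in time $O(N^t)$ on two-class datasets with $p$ features has inflation $(t/2)\,2^{cp/t}$ in either form.
\end{theorem}

The constant in $O(N^t)$ may depend arbitrarily on $p$. In the proof, the class imbalance of a box anchored at the origin is a power of the number of clauses satisfied by the assignment at its opposite corner. A satisfying assignment gives a few strongly imbalanced leaves. If the formula is far from satisfiable, every box that avoids the origin is almost balanced, so additional leaves gain almost nothing. Theorem~\ref{thm:gap} and Corollary~\ref{cor:tradeoff} together give~\eqref{eq:main}.

\section{The Complexity of Exact Root Pricing}
\label{sec:exact}

Exact root pricing asks whether some tree improves on a given incumbent. SETH \citep{impagliazzo2001} states that there is no $\varepsilon>0$ such that $k$-SAT can be solved in time $O(2^{(1-\varepsilon)n})$ for every $k$. The class XALP \citep{bodlaender2022} contains the parameterized problems that a nondeterministic machine with an auxiliary stack solves in time $f(k)n^{O(1)}$ and working space $f(k)\log n$, for some computable $f$.

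\begin{theorem}[Exact Optimization]
\label{thm:exact}
Consider datasets with two classes.
\begin{enumerate}
\item[(a)] Assume SETH, and fix $p\ge2$ and $\varepsilon>0$. In neither form can an algorithm decide in time $O(N^{2p-2-\varepsilon})$ whether a given incumbent is optimal. This holds even if the objective of the incumbent is promised to be within one of the optimum.
\item[(b)] Deciding whether there is a tree with at most $L$ leaves and at most $E$ errors is XALP-complete when parameterized by $p$.
\end{enumerate}
\end{theorem}

Part~(a) limits every reduction that preserves the optimum. With $m$ candidate values per feature, DP over boxes solves the penalized problem in time $O(m^{2p}N)$. Hence, under SETH, if $2p\zeta>3$, no $O(N^{2p-3})$-time procedure can retain $O(N^{1-\zeta})$ values per feature and always keep an optimal tree.

Part~(b) concerns memory. As \citet{bodlaender2022} explain, a conjecture of \citet{pilipczuk2018} implies that no XALP-complete problem has an algorithm combining time $n^{f(k)}$ with space $f(k)n^{O(1)}$. Under that conjecture, no screening rule gives an exact method for the budget form that is polynomial for each fixed $p$ and uses memory $f(p)N^{O(1)}$.

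\section{Conclusions}
\label{sec:conclusions}

A recursive candidate reduction can be drastic and lose no training accuracy, provided that the tree may grow. Under Gap-ETH, a growth factor of $2^{\Theta(p)}$ is necessary and sufficient for any fixed exponent $t\ge2$. Under SETH, exact methods must keep almost the whole exponent $2p$, however good the incumbent is.

Two questions remain open. One is the factor $\log t$ between the logarithms of the bounds in~\eqref{eq:main} for intermediate $t$. The other is whether a much smaller inflation is possible when the competing tree makes no errors.

\appendix

\section{Proofs of Section~\ref{sec:blocks} Results}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
We may assume that every threshold is an observed value other than the largest one. Suppose that a threshold and the next observed value form no class boundary. Then all observations with these two values have one class. Extend the two values to a maximal run of consecutive values whose observations all have that class. Each end of the run is a class boundary or an end of the ordering.

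Replace the split by the at most two splits that isolate the run. Send the run to a new leaf with its class, smaller values to the old left subtree, and larger values to the old right subtree. No new error arises, and each of the $L(\tau^*)-1$ splits adds at most one leaf.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
\emph{Construction.} We pair each state $(\Omega,B)$ with a node $v$ of $\tau^*$, beginning with $(I,\emptyset)$ and the root. We maintain that the region is nonempty, that all its observations reach $v$, and that every type in $B$ occurs on the path to $v$.

If $v$ is a leaf, stop. If the whole region goes to one child of $v$, replace $v$ by that child. Otherwise the split $(j,\theta)$ at $v$ divides the region. Let $\theta'$ be the largest feature-$j$ value of $\Omega$ that is at most $\theta$, and let $u$ and $u^-$ refer to the block containing $\theta'$.
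\begin{itemize}
\item If $\theta'=u$, apply the binary move and pair its successors with the children of $v$.
\item If $\theta'<u$, the block is compound and $u^-<\theta<u$. Apply the ternary move. Pair the outer successors with the children of $v$ and the middle successor with $v$.
\end{itemize}
The invariant is preserved, so each successor has at most $k$ conditions. A successor with first component $\Omega$ omits the observations on one side of $\theta$, so the move is admissible. Each move advances $v$ or increases the level. The construction therefore terminates, with at most $D+h-1$ moves on a path. Each terminal region lies in one leaf of $\tau^*$, and its majority label is at least as good as the label of that leaf. Hence $E(\tau)\le E(\tau^*)$.

\emph{Counting.} Fix a leaf $\ell$ of $\tau^*$. It is described by at most $k$ conditions, the strongest of each type on its path. Call such a condition \emph{live} at a state if some observation of the region violates it. A condition that is not live stays so at all later states. We claim that if a state has at most $a$ live conditions and its subset has level $h-1-m$, then at most $\binom{a+m}{a}$ terminal regions below it lie in $\ell$. The theorem is the case $a=k$ and $m=h-1$.

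We argue by induction from the terminal states, where the claim is clear. Consider a move made at node $v$ with split $(j,\theta)$. If at most one successor contains observations of $\ell$, the claim follows from the induction hypothesis, since the bound is nondecreasing in $m$. Otherwise the move is ternary, so $m\ge1$, and the observations of $\ell$ lie in the middle successor and exactly one outer successor.

Suppose this is the left one. Then $\ell$ lies in the left subtree of $v$ and has a condition $x_j\le\theta_\ell$ with $\theta_\ell\le\theta$. This condition is live before the move, because the split at $v$ divides the region. In particular, $a\ge1$. An observation of $\ell$ in the middle region shows that $u^-<\theta_\ell$, so the condition is not live at the left successor. If the outer successor is the right one, then $\ell$ has a live condition $x_j>\theta_\ell$ with $\theta\le\theta_\ell<u$, and this condition is not live at the right successor. In both cases the count is at most
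\[
\binom{(a-1)+m}{a-1}+\binom{a+(m-1)}{a}=\binom{a+m}{a}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:dp} Results}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
(a) Process the subsets from the deepest level upward, and the states of each subset by increasing region size. Admissibility ensures that successors are processed first. Thus~\eqref{eq:bellman} finds a best derivation, and Theorem~\ref{thm:refine} gives the guarantee.

A subset has fewer than $2bp$ children, so there are at most $2(2bp)^{h-1}$ subsets. An observation belongs to at most $p^m$ subsets at level $m$, so their sizes sum to at most $hp^{h-1}N$. All blocks can be built in time $O(hp^hN\log N)$.

Each subset has at most $4bph$ available conditions, and hence at most $S=(4bph+1)^k$ states. Each state has at most $4bp$ moves. The region size and $e(s)$ are found by a scan in time $O(k|\Omega|)$. A successor is located in time $O(k)$ by indexing the table with its conditions. The time for the recursion is therefore
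\[
O\bigl(kS\,[(2bp)^h+hp^{h-1}N]\bigr).
\]
Since $b\le2N^{1/h}$ and $\log N=O(hN^{1/h})$, the total is as stated. The tree is recovered from the stored minimizing moves.

(b) Along a path of a derivation, each move either increases the level or removes from the region all its observations in some block of the current subset. A subset has at most $(2b-1)p$ blocks, so a path has at most $H=2bph$ moves.

Let $g$ be the least integer with $2^{g-1}\ge2H$, and let $G$ be the set of positive integers with at most $g$ significant binary digits. Rounding a positive integer up to $G$ multiplies it by at most $1+1/(2H)$. Give each terminal state of a derivation \emph{nominal size} $1$. Give every other state the sum of the nominal sizes of its successors, rounded up to $G$. Since $(1+1/(2H))^H<2$, a derivation with $L'$ leaves has nominal size between $L'$ and $2L'$. As $L'\le N$, only $O(H\log N)$ nominal sizes occur.

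For each state and nominal size, compute the least number of errors by trying every admissible move and every combination of nominal sizes of its at most three successors. This multiplies the time in~(a) by $O((H\log N)^3)$. Return the best derivation of nominal size at most $2\kappa_{k,h}L$. It has at most that many leaves. For every competing tree with at most $L$ leaves, the derivation of Theorem~\ref{thm:refine} is among those considered.

For the depth statement, add to each state a counter that allows at most $D+h-1$ moves per path. Each move uses at most two levels of the returned tree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Take $k=2p$ and $h=\lceil(2p+4)/a\rceil$, where $a=\varepsilon$ or $a=t-1$. Then $(2p+3)/h<a$, so both algorithms run in time $O(N^{1+a})$.

For $a=\varepsilon$, we have $h-1\le6p/\varepsilon$. The inequality $\binom nr\le(en/r)^r$ gives
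\[
\kappa_{2p,h}\le\bigl(e(1+3/\varepsilon)\bigr)^{2p}\le(11/\varepsilon)^{2p}.
\]
For $a=t-1$, the integer $m=h-1$ satisfies $1\le m\le8p/t$. The function $(e(1+2p/m))^m$ increases with $m$, so
\[
\kappa_{2p,h}=\binom{2p+m}{m}\le\bigl(e(1+t/4)\bigr)^{8p/t}=t^{O(p/t)}.\qedhere
\]
\end{proof}

\section{Proof of the Section~\ref{sec:lower} Result}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may take $\delta$ rational. Set
\[
c_0=\min\Bigl\{\frac{\gamma}{24},\frac{\delta}{288\Delta}\Bigr\},\qquad c=\frac{\delta c_0}{8},\qquad q=p-1,\qquad d=\Bigl\lfloor\frac{c_0q}{t}\Bigr\rfloor.
\]
Since $1\le t\le cp$, we have $q\ge p/2$, $d\ge1$, and $d\ge c_0q/(2t)$. All these quantities are constants in what follows.

\emph{Weights.} Consider a formula as in Gap-ETH with $n\ge q$ variables and $M$ clauses, so that $n/3\le M\le\Delta n$. Divide the variables into $q$ groups of size at most $2n/q$. Each group meets at most $2\Delta n/q\le6\Delta M/q$ clauses. Index the assignments to group $j$ by $z_j\in\{0,\ldots,Q_j-1\}$, where $Q_j\le2^{2n/q}$.

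Let $F(z)$ be the $d$th power of the number of clauses satisfied by $z$. Equivalently, $F(z)$ counts the $d$-tuples of clauses that are all satisfied. Put $F(z)=0$ if some coordinate is $-1$, and define
\[
w(z)=\sum_{S\subseteq\{1,\ldots,q\}}(-1)^{|S|}F(z-\mathbf 1_S).
\]
Consider a nonempty box $Z=\prod_j\{l_j+1,\ldots,u_j\}$ of the grid, and let $A=\{j:l_j\ge0\}$. Let $z^S$ have coordinate $l_j$ for $j\in S$ and $u_j$ otherwise. Telescoping in each coordinate gives
\begin{equation}
w(Z):=\sum_{z\in Z}w(z)=\sum_{S\subseteq A}(-1)^{|S|}F(z^S).
\label{eq:telescope}
\end{equation}
A tuple of clauses cancels from this sum unless it meets every group in $A$. In particular, taking $Z=\{z\}$ shows that $w(z)=0$ whenever $z$ has more than $3d$ nonzero coordinates.

\emph{Dataset.} For each $z$ with $w(z)\ne0$ and each $a\in\{1,\ldots,q\}$, create $|w(z)|$ observations at $(z,a)$, labeled with the sign of $(-1)^aw(z)$. There are $p$ features, and
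\[
N\le q\cdot2^q2^{6dn/q}\cdot2^qM^d=n^{O(1)}2^{6dn/q}.
\]
The dataset can be built in time $n^{O(1)}2^{6dn/q}$. Since $6dt/q\le\gamma/4$, running an $O(N^t)$ algorithm and evaluating its output takes time $O(N^{2t})\le n^{O(1)}2^{\gamma n/2}$.

For any tree, $N-2E(\tau)$ is at most the sum, over its leaves, of the absolute label sum in the leaf. Equality holds for majority labels. The grid points of a leaf form a product $Z\times Y$ of a box and an interval. If this product is nonempty, its label sum is $w(Z)\sum_{a\in Y}(-1)^a$, which is at most $|w(Z)|$ in absolute value.

\emph{Satisfiable formulas.} Let $z^*$ satisfy the formula. Use $q$ splits to isolate the box $\{z\le z^*\}$, and then $q-1$ splits to separate the values of $a$ inside it. By~\eqref{eq:telescope}, each of the $q$ inner leaves has absolute label sum $F(z^*)=M^d$. With majority labels, this tree satisfies
\begin{equation}
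L(\tau^*)=2q,\qquad N-2E(\tau^*)\ge qM^d.
\label{eq:yes}
\end{equation}

\emph{Formulas far from satisfiable.} Suppose that no assignment satisfies more than $(1-\delta)M$ clauses, and let $\tau$ be any tree. Leaves without grid points contribute nothing. A leaf with $A=\emptyset$ contains one of the $q$ points $(0,\ldots,0,a)$. There are thus at most $q$ such leaves, and each has $|w(Z)|\le(1-\delta)M^d$.

Now let $A\ne\emptyset$, and call a clause \emph{touched} if it meets a group in $A$. An untouched clause has the same truth value at all points $z^S$ with $S\subseteq A$, and at most $(1-\delta)M$ untouched clauses are true there. A tuple with exactly $i$ touched entries contributes to~\eqref{eq:telescope} only if its untouched entries are true and $|A|\le3i$. For such $i$, its contribution is at most $2^{|A|}\le8^i$ in absolute value, and the number of touched clauses is at most $6\Delta|A|M/q\le18\Delta iM/q$. With $\eta=144\Delta d/q$, we obtain
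\begin{align*}
\frac{|w(Z)|}{M^d}
&\le\sum_{i=1}^d\binom di\Bigl(\frac{144\Delta i}{q}\Bigr)^i(1-\delta)^{d-i}\\
&\le\frac{144\Delta}{q}\sum_{i=1}^d i\binom di\eta^{i-1}(1-\delta)^{d-i}
=\eta\,(1-\delta+\eta)^{d-1}=:\xi.
\end{align*}
Hence every tree satisfies
\begin{equation}
N-2E(\tau)\le M^d\bigl(q(1-\delta)+\xi L(\tau)\bigr).
\label{eq:no}
\end{equation}

\emph{Distinguishing the cases.} Suppose that the algorithm has inflation $\kappa<\delta/(2\xi)$. In the budget form, take $L=2q$. The output has $N-2E\ge qM^d$ in the first case by~\eqref{eq:yes}, and $N-2E<qM^d$ in the second case by~\eqref{eq:no}.

In the penalized form, take $\lambda=\xi M^d/2$. In the first case the output satisfies
\[
2(E+\lambda L)\le N-qM^d+2\kappa\xi qM^d<N-(1-\delta)qM^d.
\]
In the second case~\eqref{eq:no} gives $2(E+\lambda L)\ge N-(1-\delta)qM^d$. Either form therefore contradicts Gap-ETH.

Finally, $\eta\le144\Delta c_0/t\le\delta/(2t)\le\delta/2$, and $\delta d/2\ge cp/t$. It follows that
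\[
\frac{\delta}{2\xi}\ge t\,(1-\delta/2)^{-(d-1)}\ge\frac t2\,e^{\delta d/2}>\frac t2\,2^{cp/t}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:exact} Results}

\subsection{Encoding Constraints by Thresholds}

A \emph{template} is a binary tree with leaf labels $\pm1$ and $s\ge1$ branch nodes. Each branch node $v$ has a feature $j(v)$ and a nonempty \emph{window} $W_v=\{a_v,\ldots,a'_v-1\}$ of integer thresholds. We call $a_v$ and $a'_v$ the \emph{ends} of the window. Windows on the same feature are disjoint. A choice $\theta\in\prod_vW_v$ turns the template into a classification tree $\tau_\theta$.

An integer point is \emph{neutral} if none of its coordinates lies strictly between the ends of a window on that feature. The label of a neutral point under $\tau_\theta$ does not depend on $\theta$. Moving a coordinate to an end of a window on that feature preserves neutrality.

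A node $v$ is \emph{visible} if, for some neutral point, setting coordinate $j(v)$ to the two ends of $W_v$ gives two points with different labels. Nodes $u$ and $v$ on different features \emph{meet} if, for some neutral point, setting coordinates $j(u)$ and $j(v)$ to the ends of their windows gives four points of which an odd number have label $+1$. Nodes that meet are visible.

\begin{lemma}[Constraint Encoding]
\label{lem:encode}
Suppose that every branch node of a template is visible. Let a list of $\Phi$ forbidden pairs $(\theta_u,\theta_v)=(\alpha,\beta)$ be given, each on two nodes that meet, and let $\nu(\theta)$ count the forbidden pairs that occur in $\theta$. Put $\lambda=2\Phi+2$. There is a dataset with $O(s^3(\Phi+1))$ observations such that
\begin{enumerate}
\item[(i)] $E(\tau_\theta)=2\Phi+\nu(\theta)$ for every $\theta$;
\item[(ii)] every tree $\tau$ with $E(\tau)+\lambda L(\tau)<(s+2)\lambda$ has exactly $s+1$ leaves and satisfies $E(\tau)=2\Phi+\nu(\theta)$ for some $\theta$.
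\end{enumerate}
\end{lemma}

\begin{proof}
For each branch node, take two points witnessing its visibility. For each pair of nodes in the list, take four points witnessing that they meet. These $O(s^2)$ points are the \emph{anchors}. Include each anchor $(s+2)\lambda$ times, with its template label.

For each forbidden pair, add four observations. Their coordinates $j(u)$ and $j(v)$ range over $\{\alpha,\alpha+1\}\times\{\beta,\beta+1\}$, and their other coordinates agree with the four anchors of $u$ and $v$. Label them in a checkerboard pattern. A checkerboard has two positive labels, so it differs from the labels of the corresponding anchors in one or three places. Of the two checkerboards, choose the one that differs in three.

Consider any tree that classifies the anchors correctly and whose splits are exactly the pairs $(j(v),\theta_v)$ for some $\theta$, arranged in any way. If $\theta_u\ne\alpha$, no split separates $\alpha$ from $\alpha+1$ on feature $j(u)$, so exactly two of the four observations are misclassified. The same holds if $\theta_v\ne\beta$. If $(\theta_u,\theta_v)=(\alpha,\beta)$, each of the four observations lies on the same side of every split as its anchor, so three are misclassified. The tree thus has $2\Phi+\nu(\theta)$ errors. This proves~(i).

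A tree as in~(ii) misclassifies no anchor and has at most $s$ splits. We may round its thresholds down to integers. To separate the two anchors of $v$, it must split on $j(v)$ with a threshold in $W_v$. These $s$ required splits are distinct, so there are no others, and the preceding paragraph applies.
\end{proof}

We use templates with two kinds of branch nodes.
\begin{itemize}
\item A \emph{trim} uses a feature $j<p$. A lower trim has ends at most $0$, and its left child is a leaf labeled $-1$. An upper trim has ends at least $0$, and its right child is a leaf labeled $-1$. If one trim lies below another of the same feature and side, its window is closer to $0$.
\item An \emph{address node} uses feature $p$. Its window lies above those of all address nodes in its left subtree and below those in its right subtree.
\end{itemize}
The leaves not labeled so far are reached by points $(0,\ldots,0,a)$. Label them alternately $+1$ and $-1$ in order of increasing $a$.

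\begin{lemma}[Meeting Nodes]
\label{lem:meet}
Every address node $v$ is visible. It meets a trim $u$ whenever $u$ is an ancestor of $v$ and no other trim with the feature and side of $u$ lies between $u$ and $v$ or below $v$.
\end{lemma}

\begin{proof}
The points $(0,\ldots,0,a_v)$ and $(0,\ldots,0,a'_v)$ reach consecutive leaves of the alternating sequence, so their labels differ. If we move coordinate $j(u)$ of both points to the end of $W_u$ nearer to $0$, they still pass every trim on their paths and keep their labels. If we move it to the other end, both reach the leaf labeled $-1$ at $u$. Exactly one of the four points has label $+1$.
\end{proof}

\subsection{Time Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
We may assume $\varepsilon<1$. Take a $k$-CNF formula with $n$ variables and $M=n^{O(k)}$ clauses. Divide the variables into $2p-2$ groups of size at most $\lceil n/(2p-2)\rceil$. The template begins with a path of $2p-2$ trims, one for each feature $j<p$ and each side. The window of each trim indexes the assignments to one group. Below the trims is a tree of $M$ address nodes, one per clause, whose windows index the literals of that clause. By Lemma~\ref{lem:meet}, every trim meets every address node.

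Forbid each pair consisting of a group assignment and a literal that it makes false. Then some $\theta$ has $\nu(\theta)=0$ if and only if the formula is satisfiable.

To create an incumbent, give each window one more value, denoted $*$. For every trim and every address node, forbid the pairs in which exactly one value is $*$. For a single such pair of nodes, also forbid $(*,*)$. If a choice with $\nu(\theta)=0$ used one $*$, it would use $*$ everywhere, which is impossible. The equivalence with satisfiability is therefore preserved, and the choice of $*$ everywhere has $\nu=1$.

Apply Lemma~\ref{lem:encode}, and take this choice as the incumbent. It has $s+1$ leaves and $2\Phi+1<\lambda$ errors. Every tree that is at least as good, under the penalty $\lambda$ or under the budget $L=s+1$, satisfies the hypothesis of~(ii). The incumbent is therefore within one of the optimum, and it is optimal exactly when the formula is unsatisfiable.

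Here $s=M+2p-2$, and $\Phi$, $N$, and the construction time are all at most $n^{O(k)}2^{n/(2p-2)}$. An $O(N^{2p-2-\varepsilon})$ algorithm would solve $k$-SAT in time $n^{O(k)}2^{(1-\varepsilon/(2p-2))n}$ for every $k$, contradicting SETH.
\end{proof}

\subsection{XALP-Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
For membership, it suffices to consider trees with at most $N$ leaves whose thresholds are observed values. A machine guesses such a tree in preorder. It keeps the current box, as $2p$ pointers into the input, and the leaf and error counts on its work tape. It keeps the boxes of pending right children on its stack. At each leaf, it guesses a label and counts the errors by scanning the input. The time is polynomial, and the working space is $O(p)$ times the logarithm of the input length.

For hardness, we reduce from \textsc{Tree-Chained Multicolour Clique}, which is XALP-complete with parameter $k$ \citep[Theorem~6 of the arXiv version]{bodlaender2022}. An instance consists of a binary tree $T$ and a graph whose vertices are partitioned into sets $V_{a,1},\ldots,V_{a,k}$ for the nodes $a$ of $T$. One must choose a vertex from each set so that any two chosen vertices that belong to the same node or to adjacent nodes of $T$ are adjacent. Call such pairs of sets \emph{linked}. We may assume that $k\ge2$, by adding sets that consist of one universal vertex. We may also assume that every linked pair has an edge, since the answer is otherwise negative.

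Root $T$ and let $p=2k+1$. For a node $a$ whose depth has parity $\pi\in\{0,1\}$, define a subtree $S_a$ of the template as follows. It begins with $k$ lower trims on features $\pi k+1,\ldots,\pi k+k$, whose windows index $V_{a,1},\ldots,V_{a,k}$. Below them, address nodes with one-element windows lead to the following parts:
\begin{itemize}
\item the subtree $S_{a'}$ for each child $a'$ of $a$;
\item a \emph{check node} for each linked pair within $a$ or between $a$ and its parent.
\end{itemize}
A check node is an address node with two leaves, and its window indexes the edges between its two sets. The template is $S_a$ for the root $a$.

Parent and child use different features, so Lemma~\ref{lem:meet} shows that a check node meets the trims of both its sets. Since $k\ge2$, every trim meets a check node, and all branch nodes are visible. For each check node and each of its two trims, forbid every pair consisting of an edge and a vertex not on that edge. Choices with $\nu(\theta)=0$ then correspond exactly to solutions. By Lemma~\ref{lem:encode}, a solution exists if and only if some tree has at most $s+1$ leaves and at most $2\Phi$ errors.

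The windows can be placed in equally spaced slots, ordered by preorder rank for trims and by inorder rank for address nodes. These ranks are computable in logarithmic space. Each observation has at most two nonzero coordinates, which are determined by at most two nodes and their window values. All multiplicities are polynomially bounded. The reduction therefore runs in logarithmic space, and the new parameter is $2k+1$.
\end{proof}

\end{document}
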